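# Monotone operators that are Borwein–Wiersma decomposable together with their inverses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider operators that are the sum of a convex subdifferential and a continuous antisymmetric linear operator, and ask when the inverse has the same form. In $\mathbb R^n$ this happens exactly when the operator is, up to translation and a linear change of variables, a product of a subdifferential, a monotone matrix and a saddle operator $(y,\eta)\mapsto(\partial\psi(y)-\eta,\,y)$. In a separable Hilbert space we describe all such operators whose domain has nonempty interior.

No smoothness is assumed. In both settings, such an operator must be a subdifferential if its graph contains no line. The planar case contains Jörgens' theorem on the Monge–Ampère equation.

## Chapter 1. Introduction

This paper addresses one question: which monotone operators have a Borwein–Wiersma decomposition and an inverse that also has one?

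Two families come to mind at once. The inverse of $\partial f$ is $\partial f^*$, and the inverse of an invertible monotone matrix again splits into a symmetric and an antisymmetric part. Our goal is to find all the others.

In 2007, Borwein and Wiersma [5] introduced the decomposition $A=\partial f+S$, with $f$ convex and $S$ antisymmetric. Yao [17, Theorem 3.3.1] showed that the inverse of a continuous linear monotone operator $L$ with closed range is decomposable. Its antisymmetric part is that of the Moore–Penrose inverse $L^\dagger$. Bauschke, Wang and Yao [3], who allow $S$ to be unbounded, characterized the decomposable maximal monotone linear relations. To our knowledge, the question about inverses has not been studied for nonlinear operators.

The nonlinear question leads to a partial differential equation. Suppose that $A=\nabla f+S$ and $A^{-1}=\nabla g+T$ are smooth. Then

$$\nabla^2f\;T\;\nabla^2 f=STS-S .$$

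Suppose further that $f$ is finite on $\mathbb R^n$ and the right side is invertible. Then $\det\nabla^2f$ is constant, so $f$ is quadratic by the theorem of Jörgens [7], Calabi [6] and Pogorelov [13]. Equations of this type also describe special Kähler metrics, which are flat when complete [9, 1]. Convex functions with symplectic Hessian are the subject of the recent preprint [15].

We allow $f$ to be nonsmooth and extended-valued. We allow $S$ and $T$ to be singular, and then nonlinear solutions do exist. We also allow infinite dimensions, where there is no determinant. From Nitsche's proof of Jörgens' theorem [11] we borrow the idea of rotating the graph and applying Liouville's theorem. In infinite dimensions the main difficulty is to show that a suitable rotation exists.

The paper is organized as follows.

Chapter 2 develops the tools: tangent spaces, an area estimate and a Liouville theorem.

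Chapter 3 contains our first main result. *If $A$ and $A^{-1}$ are decomposable and $\operatorname{int}\operatorname{dom}A\ne\varnothing$, then $\operatorname{gra}A$ is invariant under an explicit space of translations.*

Chapter 4 contains the second and third main results: *a classification in separable Hilbert space when $\operatorname{int}\operatorname{dom}A\neq\varnothing$*, and *a normal form in $\mathbb R^n$ with no further assumption*. It ends with consequences and examples.

Chapter 5 records what remains open.

In all that follows, $X$ is a separable real Hilbert space, and "convex function" means proper lower semicontinuous convex function. Symmetric and antisymmetric operators are linear, continuous and defined everywhere. We write $L_+=\frac12(L+L^*)$ and $L_\circ=\frac12(L-L^*)$, and $P_V$ is the projector onto a closed subspace $V$. Derivatives are Gâteaux derivatives.

## Chapter 2. Auxiliary results

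### 2.1 Definitions

**Definition 2.1.1** We say $A\colon X\rightrightarrows X$ is *decomposable* if $A=\partial f+S$ with $f$ convex and $S$ antisymmetric. We say $A$ is *bidecomposable* if both $A$ and $A^{-1}$ are decomposable.

**Fact 2.1.2 (Rockafellar)** *A maximal monotone operator is a subdifferential if and only if it is cyclically monotone, that is, $\sum_j\langle u_j,x_{j+1}-x_j\rangle\le0$ for all finite cycles $(x_j,u_j)$ in its graph. The convex function is then unique up to a constant. Adding a continuous linear monotone operator preserves maximal monotonicity.*

*Proof.* See [14] and [2]. ■

Thus $A$ is decomposable if and only if it is maximal monotone and $A-S$ is cyclically monotone for some antisymmetric $S$.

**Proposition 2.1.3**

(i) *Bidecomposability is preserved by inversion, by translation of the graph, and by* congruence *$A\mapsto U^*AU$, where $U$ is linear, continuous and invertible.*

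(ii) *A product $A_1\times A_2$ is bidecomposable if and only if both factors are.*

(iii) *Let $A$ be maximal monotone with $0\in A0$, and let $D=\overline{\operatorname{span}}\operatorname{dom}A$. Then $A=A'\times\partial\iota_{\{0\}}$ on $D\oplus D^\perp$, with $\operatorname{dom}A'=\operatorname{dom}A$.*

*Proof.* (i) and the "if" part of (ii) are immediate. Suppose $A_1\times A_2$ is decomposable with antisymmetric part $S$. The factors are maximal monotone. Cycles with fixed second component show that $A_1$ minus the compression of $S$ is cyclically monotone. The same argument applies to $A_2$ and to the inverses. Finally, maximality gives $Ax+D^\perp=Ax$, which is (iii). ■

**Definition 2.1.4** On $Z=X\times X$ we set $J(x,u)=(x,-u)$. For $z=(x,u)$ and $z'=(x',u')$, let

$$[z,z']=\langle x,u'\rangle+\langle x',u\rangle,\qquad \omega(z,z')=[Jz,z']=\langle x,u'\rangle-\langle x',u\rangle .$$

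The annihilators of a subspace $E$ for these forms are $E^{[\perp]}$ and $E^\omega$. A *frame* is a $[\cdot,\cdot]$-orthogonal decomposition $Z=Z_+\oplus Z_-$ into closed subspaces on which $\pm[\cdot,\cdot]$ are inner products equivalent to the given one.

**Fact 2.1.5 (Minty)** *In any frame, the maximal monotone subsets of $Z$ are exactly the graphs of the nonexpansive maps $\Phi\colon Z_+\to Z_-$.*

*Proof.* Monotonicity means $[z-z',z-z']\ge0$. Apply Kirszbraun's extension theorem as in [10]. ■

For $\delta>0$, the frame $Z_\pm=\{(\pm\delta u,u)\mid u\in X\}$ parametrizes $\operatorname{gra}\partial f$ by $s=x+\delta u$, with $x=\operatorname{prox}_{\delta f}s$.

**Fact 2.1.6** *Let $\Phi$ be a Lipschitz map between separable Hilbert spaces, and let $F$ be a finite-dimensional subspace of its domain. For a dense set of $s$, the map $\Phi$ is differentiable at Lebesgue almost every point of $s+F$.*

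*Proof.* The points of nondifferentiability form a null set for every nondegenerate Gaussian measure; see [12] or [4, Chapter 6]. Convolve one such measure with a nondegenerate Gaussian measure on $F$ and use Fubini's theorem. ■

**Fact 2.1.7 (Sz.-Nagy)** *A uniformly bounded one-parameter group of operators on a Hilbert space is orthogonal for some equivalent inner product.*

*Proof.* See [16]. ■

### 2.2 Tangent spaces and periods

In this section $G\subset Z$ is maximal monotone and $0\in G$.

**Definition 2.2.1** A *period* of $G$ is a vector $w$ with $G+\mathbb Rw=G$. We write $W$ for the set of periods and $E=\overline{\operatorname{span}}\,G$.

A *tangent space* of $G$ is a maximal monotone linear subspace $\mathcal L\subset Z$ with the following property. There is $z\in G$ such that every $v\in\mathcal L$ equals $\lim_{t\downarrow0}(z_t-z)/t$ for some $z_t\in G$.

If $G=\operatorname{gra}\Phi$ in a frame, then $\operatorname{gra}D\Phi(s)$ is a tangent space whenever the derivative exists.

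**Lemma 2.2.2** *Every tangent space satisfies $W\subset\mathcal L\subset E$. In any frame, $W$ is the intersection and $E$ is the closed span of the spaces $\operatorname{gra}D\Phi(s)$.*

*Proof.* Clearly $\mathcal L\subset E$. If $w\in W$, then $\mathcal L+\mathbb Rw$ consists of limits of difference quotients of $G$. It is therefore monotone, and $w\in\mathcal L$ by maximality.

By Fact 2.1.6, for fixed $v$ and a dense set of $s$,

$$\Phi(s+v)-\Phi(s)=\int_0^1D\Phi(s+tv)v\,dt. \tag{2.1}$$

By continuity, all differences of points of $G$ lie in the closed span of the graphs $\operatorname{gra}D\Phi(s)$. If $w_++w_-$ belongs to all these graphs, then (2.1) gives $\Phi(s+tw_+)=\Phi(s)+tw_-$ for all $s$ and $t$. ■

**Lemma 2.2.3** *Let $G=\operatorname{gra}\partial f$. Every tangent space satisfies $\mathcal L^\omega=\mathcal L$, or equivalently $J\mathcal L=\mathcal L^{[\perp]}$. Consequently $W=E^\omega$ and $E=W^\omega$.*

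*Proof.* The cyclic inequalities survive translation, scaling and limits, so they hold in $\mathcal L$. Let $z,z'\in\mathcal L$. Apply them to polygons inscribed in the curve $\cos\theta\,z+\sin\theta\,z'$. In the limit we get $-\pi\omega(z,z')\le0$, and exchanging $z$ and $z'$ gives $\omega(z,z')=0$.

Write $\mathcal L=\{(Ps,s-Ps)\mid s\in X\}$, where $P$ is its resolvent. The vanishing of $\omega$ says that $P$ is symmetric. Hence

$$\omega\big((a,b),(Ps,s-Ps)\big)=\langle a-P(a+b),s\rangle .$$

This vanishes for all $s$ exactly when $(a,b)\in\mathcal L$. The last assertion follows from Lemma 2.2.2. ■

**Lemma 2.2.4** *Let $G=\operatorname{gra}\partial f$ with $f(0)=0$, and let $\Pi$ be a continuous linear projection on $X$. If $(x,u)\mapsto(\Pi x,\Pi^*u)$ leaves every tangent space invariant, then $f(x)=f(\Pi x)+f(x-\Pi x)$.*

*Proof.* After a congruence, $\Pi$ is an orthogonal projection. The hypothesis then says that every derivative of $\operatorname{prox}_f$ commutes with $\Pi$. Integrating as in (2.1), we see that $\operatorname{prox}_f$ is a product map on $\operatorname{ran}\Pi\oplus\ker\Pi$. It is the gradient of $(f+\frac12\|\cdot\|^2)^*$. So this function is a separable sum, and therefore so is $f$. ■

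### 2.3 An area estimate and a Liouville theorem

The next result turns an inequality on tangent spaces into a bound that does not depend on the dimension.

**Lemma 2.3.1** *Let $f\geq0$ be convex, $\Omega$ antisymmetric and $\kappa\ge0$. Suppose that*

$$|\langle\Omega x,x'\rangle|\le\kappa\sqrt{\langle x,u\rangle\langle x',u'\rangle}$$

*whenever $(x,u)$ and $(x',u')$ lie in a common tangent space of $\operatorname{gra}\partial f$. If $f\le m$ on $s_0+[-1,2]a+[-1,2]b$, then $|\langle\Omega a,b\rangle|\le2\kappa m$.*

*Proof.* Fix $\delta>0$. Let $p=\operatorname{prox}_{\delta f}$ and let $e$ be the corresponding Moreau envelope. Thus $0\le e\le f$ and $\nabla e=(\mathrm{Id}-p)/\delta$.

Where $P=Dp(s)$ exists, put $H=(\mathrm{Id}-P)/\delta$. Then $\{(Pv,Hv)\mid v\in X\}$ is a tangent space, and $\langle Pv,Hv\rangle=\langle v,Hv\rangle-\delta\|Hv\|^2$. Hence

$$|\langle\Omega Pa,Pb\rangle|\le\tfrac\kappa2\big(\langle a,Ha\rangle+\langle b,Hb\rangle\big).\tag{2.2}$$

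For a closed Lipschitz curve $\gamma$, set $\alpha(\gamma)=\frac12\oint\langle\Omega\gamma,d\gamma\rangle$. Integration by parts gives

$$\alpha(\gamma)-\alpha(\gamma')=\tfrac12\oint\langle\Omega(\gamma-\gamma'),d(\gamma+\gamma')\rangle .$$

So $\alpha$ is continuous under uniform convergence with bounded lengths.

Let $\gamma_s$ be the boundary of $s+[0,1]a+[0,1]b$. We integrate (2.2) over this parallelogram. Green's formula, which extends to Lipschitz maps by mollification, gives

$$|\alpha(p\circ\gamma_s)|\le\tfrac\kappa2\int_0^1\Big(\langle\nabla e(s+a+tb)-\nabla e(s+tb),a\rangle+\langle\nabla e(s+ta+b)-\nabla e(s+ta),b\rangle\Big)dt .$$

This holds for a dense set of $s$ by Fact 2.1.6, and hence for $s=s_0$.

By convexity, $\langle\nabla e(y),\pm a\rangle\le e(y\pm a)-e(y)$, and likewise for $b$. Each of the four terms in the integrand is therefore at most $m$. Thus $|\alpha(p\circ\gamma_{s_0})|\le2\kappa m$.

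Finally, $p$ is nonexpansive and $\|p(y)-y\|^2\le2\delta m$ on $\gamma_{s_0}$. Letting $\delta\downarrow0$, we get $\alpha(p\circ\gamma_{s_0})\to\alpha(\gamma_{s_0})=\langle\Omega a,b\rangle$. ■

**Proposition 2.3.2** *Let $G\ni0$ be maximal monotone. Let $K'$ be a continuous linear operator on $Z$ that leaves every tangent space of $G$ invariant. Suppose that $[K'z,z]=0$ for all $z$, and that $\sup_{t\in\mathbb R}\|e^{tK'}\|<\infty$. Then $K'E\subset W$.*

*Proof.* By Fact 2.1.7, choose an equivalent inner product $(\cdot,\cdot)$ that is invariant under $e^{tK'}$. Write $[z,z']=(\mathcal Gz,z')$. The operator $\mathcal G$ is symmetric and invertible. It commutes with $e^{tK'}$, because both forms are invariant. Its positive and negative spectral subspaces $Z_\pm$ therefore form a $K'$-invariant frame.

The restrictions $K_\pm$ of $K'$ are antisymmetric for the inner products $\pm[\cdot,\cdot]$. Write $G=\operatorname{gra}\Phi$ in this frame. By hypothesis, $D\Phi(s)K_+=K_-D\Phi(s)$.

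Let $I_\pm$ be the strong limit of $K_\pm(\varepsilon\,\mathrm{Id}-K_\pm^2)^{-1/2}$ as $\varepsilon\downarrow0$. Polynomial approximation gives $D\Phi(s)I_+=I_-D\Phi(s)$.

Fix $v\in\operatorname{ran}K_+$, so that $I_+^2v=-v$. For a dense set of $s$, the Lipschitz map $\chi(\xi,\eta)=\Phi(s+\xi v+\eta I_+v)$ satisfies

$$\partial_\eta\chi=I_-\partial_\xi\chi,\qquad\partial_\xi\chi=-I_-\partial_\eta\chi\qquad\text{almost everywhere.}$$

Hence $\Delta\chi=0$ in the sense of distributions. By Weyl's lemma and Liouville's theorem, every scalar component of $\chi$ is affine.

By continuity, $\Phi(s+\xi v)=\Phi(s)+\xi d(s)$ for all $s$ and $\xi$. Since $\Phi$ is Lipschitz, $d$ is constant. Thus $v+d\in W$, and $d=D\Phi(s)v$ wherever the derivative exists.

We have shown that $K'$ maps every $\operatorname{gra}D\Phi(s)$ into $W$. Apply Lemma 2.2.2. ■

## Chapter 3. Periods of bidecomposable operators

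Throughout this chapter,

$$A=\partial f+S,\qquad A^{-1}=\partial g+T,\qquad 0\in A0,\qquad\operatorname{int}\operatorname{dom}A\ne\varnothing .$$

We normalize $f(0)=0$, so that $f\ge0$ and $f^*\ge0=f^*(0)$. The spaces $E$ and $W$ refer to $G=\operatorname{gra}\partial f$. We put

$$M=TS,\qquad\Sigma=S-STS,\qquad N=T\Sigma=M-M^2,$$

$$K(x,u)=(-Tu,\Sigma x),\qquad\widetilde M(x,u)=(Mx,M^*u).$$

Note that $\Sigma$ is antisymmetric, $[Kz,z]=0$, and $K^2(x,u)=-(Nx,N^*u)$. For a real polynomial $q$, let

$$\|q\|_*=\max_{0\le\lambda\le1/4}\sqrt\lambda\,|q(\lambda)| .$$

### 3.1 An isometry that preserves the tangent spaces

**Proposition 3.1.1** *The operator $R=\mathrm{Id}-2\widetilde M+2K$ preserves $[\cdot,\cdot]$, and $R\mathcal L=\mathcal L$ for every tangent space $\mathcal L$ of $G$. Moreover,*

$$K=\tfrac14(R-R^{-1}),\qquad\widetilde M=\tfrac14(2\,\mathrm{Id}-R-R^{-1}).\tag{3.1}$$

*Proof.* Let $\Theta(x,u)=(u+Sx,\;x-T(u+Sx))$. This linear isomorphism preserves $[\cdot,\cdot]$ and maps $G$ onto $\operatorname{gra}\partial g$. So $\Theta\mathcal L$ is a tangent space of $\operatorname{gra}\partial g$. Using Lemma 2.2.3 for both $f$ and $g$, we obtain

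$$J\Theta\mathcal L=(\Theta\mathcal L)^{[\perp]}=\Theta\big(\mathcal L^{[\perp]}\big)=\Theta J\mathcal L .$$

Hence $-J\Theta^{-1}J\Theta$ maps $\mathcal L$ onto itself. It preserves $[\cdot,\cdot]$, because each factor $J$ reverses the sign. Direct computation gives

$$-J\Theta^{-1}J\Theta(x,u)=(x-2Mx-2Tu,\;u-2M^*u+2\Sigma x)=R(x,u).$$

Its inverse is $JRJ=\mathrm{Id}-2\widetilde M-2K$, which yields (3.1). ■

**Proposition 3.1.2** *There is a constant $c_0$ such that, for every real polynomial $q$ and all $u,u'\in\operatorname{dom}f^*$,*

$$\|\Sigma q(N)\|\le c_0\|q\|_*,\tag{3.2}$$

$$|\langle Tq(N^*)u,u'\rangle|\le72\max\{f^*(u),f^*(u')\}\,\|q\|_* .\tag{3.3}$$

*Proof.* Let $\mathcal L$ be a tangent space. The form $[\cdot,\cdot]$ is positive semidefinite on $\mathcal L$. Factor out its kernel and complete. On the resulting Hilbert space $R$ is orthogonal, so by (3.1) $K$ is antisymmetric of norm at most $\frac12$. By the spectral theorem, $Kq(-K^2)$ has norm at most $\|q\|_*$ there.

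Let $z=(x,u)$ and $z'=(x',u')$ lie in $\mathcal L$. Then

$$z''=Kq(-K^2)z=\big(-Tq(N^*)u,\;\Sigma q(N)x\big)\in\mathcal L .$$

Since $\omega(z'',z')=0$, the two terms of $[z'',z']$ are equal. Therefore

$$|\langle\Sigma q(N)x,x'\rangle|=|\langle Tq(N^*)u,u'\rangle|=\tfrac12|[z'',z']|\le\|q\|_*\sqrt{\langle x,u\rangle\langle x',u'\rangle}.$$

Both $\Sigma q(N)$ and $Tq(N^*)$ are antisymmetric.

As $\operatorname{int}\operatorname{dom}f\ne\varnothing$, we have $f\le m$ on some ball of radius $4\rho$. Lemma 2.3.1 with $\|a\|,\|b\|\le\rho$ gives (3.2), with $c_0=2m/\rho^2$.

For (3.3), let $u,u'\in\operatorname{dom}f^*$. Apply the same lemma to $f^*$ with $a=u/6$, $b=u'/6$ and $s_0=a+b$. The parallelogram lies in $\operatorname{conv}\{0,u,u'\}$, where $f^*\le\max\{f^*(u),f^*(u')\}$. ■

### 3.2 The first main result

**Theorem 3.2.1** *Under the assumptions of this chapter, $KE\subset W$. In particular, for every $(x,x^*)\in\operatorname{gra}A$, the vector*

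$$\big(T(Sx-x^*),\;S(x-Tx^*)\big)$$

*is a period of $\operatorname{gra}A$.*

*Proof.* We proceed in three steps.

*Step 1: a functional calculus.* Let $\mathcal C$ be the real algebra of continuous complex functions $r$ on the segment $i[-\frac12,\frac12]$ that satisfy $r(-\zeta)=\overline{r(\zeta)}$. Give it the supremum norm. Real polynomials are dense in $\mathcal C$, and odd polynomials are dense among its odd elements.

Write a real polynomial as $r(\zeta)=q_0(-\zeta^2)+\zeta q_1(-\zeta^2)$. Taking real and imaginary parts shows that $\|q_j\|_*\le\|r\|_\infty$. Also,

$$K^2q_j(-K^2)(x,u)=-\big(T\Sigma q_j(N)x,\;(T\Sigma q_j(N))^*u\big).$$

By (3.2), $\|K^2r(K)\|\le c_1\|r\|_\infty$ with $c_1$ independent of $r$. Hence $r\mapsto K^2r(K)$ extends to a continuous linear map $\Lambda$ on $\mathcal C$, and

$$\Lambda(r)\Lambda(r')=\Lambda(\zeta^2rr').\tag{3.4}$$

Every $\Lambda(r)$ leaves all tangent spaces invariant. If $r$ is odd, then $[\Lambda(r)z,z]=0$ for all $z$.

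*Step 2: $K^{2j+1}E\subset W$ for $j\ge1$.* Let $r\in\mathcal C$ be odd and vanish for $|\zeta|\le\varepsilon$. Summing the exponential series with (3.4), we find

$$e^{t\Lambda(r)}=\mathrm{Id}+\Lambda\Big(\frac{e^{t\zeta^2r}-1}{\zeta^2}\Big).$$

The function $\zeta^2r$ is purely imaginary, so $\|e^{t\Lambda(r)}\|\le1+2c_1/\varepsilon^2$ for all $t$. By Proposition 2.3.2, $\Lambda(r)E\subset W$. Such functions $r$ approximate $\zeta^{2j-1}$ uniformly, and $W$ is closed. This proves the claim.

*Step 3: $KE\subset W$.* Let $z=(x,u)$ and $z'=(x',u')$ lie in $G$, and let $q_k(\lambda)=(1-4\lambda)^k$. Since $q_k(0)=1$ and $W=E^\omega$, Step 2 gives

$$\omega(Kz,z')=\omega\big(Kq_k(-K^2)z,z'\big)=-\langle Tq_k(N^*)u,u'\rangle-\langle\Sigma q_k(N)x,x'\rangle .$$

As $\|q_k\|_*\to0$, the right side tends to $0$ by Proposition 3.1.2. Thus $KG\subset E^\omega=W$, and so $KE\subset W$.

The shear $(x,u)\mapsto(x,u+Sx)$ maps $G$ onto $\operatorname{gra}A$. It maps $K(x,x^*-Sx)$ to the vector in the statement. ■

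## Chapter 4. Classification

### 4.1 The second main result

**Theorem 4.1.1** *Let $A\colon X\rightrightarrows X$ be maximal monotone, with $0\in A0$ and $\operatorname{int}\operatorname{dom}A\neq\varnothing$. Then $A$ is bidecomposable if and only if*

$$A=L+\partial\varphi_0+\partial\varphi_1,$$

*where $L$ is linear, continuous and monotone, $\varphi_0$ and $\varphi_1$ are convex, and some antisymmetric $T$ satisfies the following.*

(a) $L^*TL=-L_\circ$.

(b) *$T\nu=0$ for all $\nu\in\operatorname{ran}\partial\varphi_0$.*

(c) *$LT\nu=\nu$ and $\langle T\nu,\nu'\rangle=0$ for all $\nu,\nu'\in\operatorname{ran}\partial\varphi_1$.*

*In that case $A^{-1}-T$ is a subdifferential. Conversely, if $A$ is decomposable and $A^{-1}=\partial g+T_0$, then one can take $T=P_FT_0P_F$, where $F=\overline{\operatorname{span}}\operatorname{ran}A$.*

*Proof.* "⇐" The operator $A-L_\circ$ is a sum of subdifferentials, so it is cyclically monotone. Hence $A$ is decomposable.

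Let $\nu\in\operatorname{ran}\partial\varphi_1$. By (c), $\langle LT\nu,T\nu\rangle=0$. So $L_+T\nu=0$, and therefore $L^*T\nu=-\nu$.

Take two points of $\operatorname{gra}A$, written as $x^*=Lx+\nu_0+\nu_1$ and $y^*=Ly+\mu_0+\mu_1$ with $\nu_i\in\partial\varphi_i(x)$ and $\mu_i\in\partial\varphi_i(y)$. Expanding and using (a)–(c), we get

$$\langle x-Tx^*,y^*\rangle=\langle L_+x,y\rangle+\langle x,\mu_0\rangle+\langle\nu_1,y\rangle .$$

Every cyclic sum of $A^{-1}-T$ is therefore the sum of cyclic sums of $L_+$, $\partial\varphi_0^*$ and $\partial\varphi_1$. So it is nonpositive, and Fact 2.1.2 applies.

"⇒" Let $A=\partial f+S$. Replacing $T_0$ by $T=P_FT_0P_F$ does not change the cyclic sums of $A^{-1}-T_0$. We may thus use Chapter 3 with this $T$.

*Step 1: removing the quadratic part.* Let $(a,b)\in W$. The functions $f(\cdot+a)$ and $f+\langle\cdot,b\rangle$ have the same subdifferential. Also $f(a)=\frac12\langle a,b\rangle$, since $tb\in\partial f(ta)$ for all $t$. Hence

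$$f(x+a)=f(x)+\langle x,b\rangle+\tfrac12\langle a,b\rangle .\tag{4.1}$$

Replacing $(a,b)$ by its multiples and using $f\ge0$, we obtain $\langle x,b\rangle^2\le2f(x)\langle a,b\rangle$ for $x\in\operatorname{dom}f$. Since $f$ is bounded on a ball, there is $c_2$ such that

$$|\langle x,b\rangle|\le c_2\|x\|\sqrt{\langle a,b\rangle}\qquad\forall x\in X,\ \forall(a,b)\in W.\tag{4.2}$$

Taking $x=b$ gives $\|b\|\le c_2^2\|a\|$. So $W$ is the graph of a continuous linear map $B_0$ on a closed subspace $Y$. Put $V=Y^\perp$.

We extend $B_0$ by Kreĭn's construction [8]. The form $\langle B_0a,a'\rangle$ on $Y$ is symmetric and positive semidefinite. Let $\mathcal H$ be the associated Hilbert space, and let $\hat a$ denote the class of $a$. By (4.2), the formula $(Qx,\hat a)_{\mathcal H}=\langle x,B_0a\rangle$ defines a continuous linear map $Q\colon X\to\mathcal H$. We have $Qa=\hat a$ on $Y$, so $B=Q^*Q$ extends $B_0$. By (4.1),

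$$\varphi(x):=\inf_{a\in Y}f(x+a)=f(x)-\tfrac12\langle Bx,x\rangle .$$

Thus $\varphi$ is a nonnegative convex function, constant along $Y$, with $\varphi(0)=0$. With $L=B+S$, we have $A=L+\partial\varphi$ and $\operatorname{ran}\partial\varphi\subset V$.

*Step 2: algebraic identities.* We have $E=W^\omega=\{(x,Bx+\nu)\mid x\in X,\ \nu\in V\}$. Theorem 3.2.1 therefore gives

$$BTB=-\Sigma,\qquad TV\subset Y,\qquad BTV=\{0\}.\tag{4.3}$$

By Lemma 2.2.2 and Proposition 3.1.1, $RW=W$. By (3.1), $\widetilde M$ leaves $W$ invariant and induces a continuous symmetric operator $\widehat M$ on $\mathcal H$. In particular, $MY\subset Y$ and $M^*B_0=B_0M$ on $Y$. For $a\in Y$,

$$(QMx,\hat a)_{\mathcal H}=\langle x,B_0Ma\rangle=(\widehat MQx,\hat a)_{\mathcal H}.$$

Hence $BM=Q^*\widehat MQ$ is symmetric, that is, $BM=M^*B$. Now

$$L^*TL=BTB+BM-M^*B-STS=-S,$$

which is (a).

Next, $M^*V\subset V$. For $\nu\in V$, (4.3) gives

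$$M^*\nu-(M^*)^2\nu=\Sigma T\nu=-BTBT\nu=0,\qquad LT\nu=M^*\nu .$$

So $V=V_0\oplus V_1$, where $V_j=\{\nu\in V\mid M^*\nu=j\nu\}$. By (4.3), the identities in (c) hold on $V_1$.

Let $\nu\in V_0$ and $a=T\nu$. Then $a\in Y$ and $Ba=Sa=0$. So $a$ is orthogonal to $\operatorname{ran}L+V$, which contains $\operatorname{ran}A$. But $a\in\operatorname{ran}T\subset F$, so $a=0$. The identity in (b) thus holds on $V_0$.

*Step 3: splitting $\varphi$.* Let $\Pi=P_VM$. Then $\Pi^*=M^*P_V$ is a projection with range $V_1$, and $V\cap\ker\Pi^*=V_0$.

Let $\mathcal L$ be a tangent space of $\operatorname{gra}\partial\varphi$. Its image under the shear $(x,\nu)\mapsto(x,Bx+\nu)$ is maximal monotone by Fact 2.1.2, so it is a tangent space of $G$. This shear commutes with $\widetilde M$. Hence $\widetilde M\mathcal L\subset\mathcal L$.

By Lemma 2.2.2, $Y\times\{0\}\subset\mathcal L\subset X\times V$. It follows that $(x,\nu)\mapsto(\Pi x,\Pi^*\nu)$ leaves $\mathcal L$ invariant. By Lemma 2.2.4,

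$$\varphi=\varphi_0+\varphi_1,\qquad\varphi_0=\varphi\circ(\mathrm{Id}-\Pi),\qquad\varphi_1=\varphi\circ\Pi .$$

Both summands are continuous on $\operatorname{int}\operatorname{dom}\varphi$, so $\partial\varphi=\partial\varphi_0+\partial\varphi_1$. The function $\varphi_1$ is constant along $\ker\Pi$. The function $\varphi_0$ is constant along $\operatorname{ran}\Pi$ and along $Y$. Hence $\operatorname{ran}\partial\varphi_j\subset V_j$, which proves (b) and (c). ■

**Remark 4.1.2** By Proposition 2.1.3, the theorem classifies all bidecomposable operators whose domain or range has nonempty interior relative to its closed affine hull. If $\operatorname{ran}L$ is closed, then $T=(L^\dagger)_\circ$ satisfies (a). Taking $\varphi_0=\varphi_1=0$ recovers the decomposability statement of [17, Theorem 3.3.1].

### 4.2 The third main result

**Definition 4.2.1** For a convex function $\psi$ on $\mathbb R^k$, we define $\Gamma_\psi$ on $\mathbb R^k\times\mathbb R^k$ by

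$$\Gamma_\psi(y,\eta)=\big(\partial\psi(y)-\eta\big)\times\{y\}.$$

This is the saddle operator of $\psi(y)-\langle y,\eta\rangle$.

**Theorem 4.2.2** *An operator $A\colon\mathbb R^n\rightrightarrows\mathbb R^n$ is bidecomposable if and only if, after a translation of its graph and a congruence,*

$$A=\partial\varphi\times\Gamma_\psi\times L,$$

*where $\varphi$ and $\psi$ are convex functions and $L$ is a monotone matrix. Any of the factors may be absent.*

*Proof.* "⇐" Each factor is decomposable. So are $(\partial\varphi)^{-1}=\partial\varphi^*$ and, by Remark 4.1.2, $L^{-1}$. Finally,

$$\Gamma_\psi^{-1}(y^*,\eta^*)=\big(\{0\}\times\partial\psi(\eta^*)\big)+(\eta^*,-y^*)$$

is decomposable. Apply Proposition 2.1.3.

"⇒" By Proposition 2.1.3, we may translate the graph and split off a factor $\partial\iota_{\{0\}}$, which we absorb into $\partial\varphi$. Since $\operatorname{dom}\partial f$ contains the relative interior of $\operatorname{dom}f$, we are then in the setting of Chapter 3.

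Let $X_0$ and $X_1$ be the generalized eigenspaces of $M$ for $0$ and $1$. Let $X_2$ be the invariant complement belonging to the remaining eigenvalues. The corresponding projections $\Pi_j$ are real polynomials in $M$.

By Proposition 3.1.1 and Lemma 2.2.4, $f(x)=\sum_jf(\Pi_jx)$. From $SM=M^*S$ and $MT=TM^*$ we get $S\Pi_j=\Pi_j^*S$ and $\Pi_jT=T\Pi_j^*$. After a congruence the $X_j$ are orthogonal. Then $S$ and $T$ are block diagonal, $A=A_0\times A_1\times A_2$ and $G=G_0\times G_1\times G_2$.

On $X_0\oplus X_1$ we have $N^n=0$. The polynomials $q_k(\lambda)=(1-(4\lambda)^n)^k$ satisfy $q_k(N)=\mathrm{Id}$ there, and $\|q_k\|_*\to0$. By (3.2),

$$S(\mathrm{Id}-M)=\Sigma=0\quad\text{on }X_0\oplus X_1 .$$

*The block $X_0$.* Here $\mathrm{Id}-M$ is invertible, so $S=0$. Thus $A_0$ is a subdifferential.

*The block $X_1$.* Here $M=TS$ is invertible, and hence so is $S$. Therefore $M=\mathrm{Id}$ and $T=S^{-1}$. For $z=(x,u)$ and $z'=(x',u')$ in $G_1$, Theorem 3.2.1 gives

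$$0=\omega(Kz,z')=-\langle Tu,u'\rangle .$$

So the range of $\partial(f|_{X_1})$ spans an isotropic subspace for the symplectic form $\langle T\cdot,\cdot\rangle$. Extend it to a Lagrangian subspace and choose an adapted symplectic basis. After the resulting congruence, $S(y,\eta)=(-\eta,y)$ and that range lies in $\mathbb R^k\times\{0\}$. Thus $f|_{X_1}$ does not depend on $\eta$, and $A_1=\Gamma_\psi$.

*The block $X_2$.* Here $N$ is invertible, so $K$ is injective on $X_2\times X_2$. By Theorem 3.2.1, $K$ maps $\operatorname{span}G_2$ into $W\cap(X_2\times X_2)\subset G_2$. Comparing dimensions, we see that $G_2$ is a linear subspace. Its domain has nonempty interior in $X_2$, so $A_2$ is a monotone matrix. ■

### 4.3 Consequences and examples

**Corollary 4.3.1** *Let $A$ be bidecomposable. Suppose that $\dim X<\infty$, or that $\operatorname{dom}A$ or $\operatorname{ran}A$ has nonempty interior. If $\operatorname{gra}A$ contains no line, then $A$ is a subdifferential.*

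*Proof.* We may assume $0\in A0$. In finite dimensions, the absence of lines and Proposition 2.1.3(iii) give $\operatorname{int}\operatorname{dom}A\neq\varnothing$. Otherwise we arrange this by passing to $A^{-1}$ if necessary.

Now $W=\{0\}$, so $E=Z$. By Theorem 3.2.1, $K=0$. Hence $T=0$ and $S=\Sigma=0$. ■

Resolvents are defined everywhere, so the next result needs no interior condition.

**Corollary 4.3.2** *Let $A=\partial f+S$ on $X$. Suppose that $S$ is injective and that the affine hull of $\operatorname{dom}f$ is dense. Then $(\mathrm{Id}+A)^{-1}$ is decomposable if and only if $\operatorname{gra}A$ is affine.*

*Proof.* If $\operatorname{gra}A$ is affine, then the resolvent is continuous, affine and monotone. So it is decomposable.

Conversely, assume $0\in A0$ and let $C=(\mathrm{Id}+A)^{-1}$ be decomposable. Its inverse is $\partial(f+\frac12\|\cdot\|^2)+S$, and its range spans a dense subspace. So Theorem 4.1.1 applies to $C$ with $T=S$. By (b), $\partial\varphi_0=0$.

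Let $\nu\in\operatorname{ran}\partial\varphi_1$ and $a=S\nu$. By (c), $a\perp\operatorname{ran}\partial\varphi_1$, so $\varphi_1$ is constant along $a$. Hence $Ca=C0+La=\nu$. Since $C$ is firmly nonexpansive, $\|\nu\|^2\le\langle\nu,a\rangle=0$. Thus $C=L$. ■

In the two examples, $S$ is the rotation of $\mathbb R^2$ by $\pi/2$.

**Example 4.3.3** The operator $x\mapsto\|x\|^2x+Sx$ is decomposable. It is not a subdifferential, and its graph contains no line. By Corollary 4.3.1, its inverse is not decomposable.

**Example 4.3.4 (Jörgens' theorem)** *If $f\in C^2(\mathbb R^2)$ is convex and $\det\nabla^2f=1$, then $f$ is quadratic.*

*Proof.* Let $A=\nabla f+S$. For $H=\nabla^2f(x)$ we have $(H+S)^{-1}=\frac12(H^{-1}-S)$. The operator $A$ is an injective local diffeomorphism and is maximal monotone, so its range is open and convex. On this range, $A^{-1}+\frac12S$ has a symmetric positive definite Jacobian. It is therefore cyclically monotone, and $A$ is bidecomposable.

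The operator $A$ is strictly monotone, which rules out $\Gamma_\psi$. It is not a subdifferential, which rules out $\partial\varphi$ and products of one-dimensional factors. By Theorem 4.2.2, $A$ is affine. ■

The equation $\det\nabla^2f=1$ has many nonquadratic solutions on a disc. The rigidity in our theorems is therefore a global effect of maximality.

## Chapter 5. Future work

Two cases are not settled here.

- In infinite dimensions, we do not know whether Theorem 3.2.1 holds for all bidecomposable operators with $0\in A0$. Its proof uses the interior point only to obtain (3.2).
- We do not treat the unbounded antisymmetric parts allowed in [3], or Banach spaces that are not isomorphic to a Hilbert space.
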